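\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\bd}{\bar d}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\relu}[1]{|#1|_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inorm}[1]{\Vert #1\Vert_\infty}
\newcommand{\lnorm}[1]{\Vert #1\Vert_{L_2(P_X)}}

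\begin{document}

\title{Gradient Descent in the Interpolating Regime:\\ Every Symmetric Learning Rule Arises from an I.I.D.\ Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large ReLU networks have interpolating global minima that learn well, and others that learn the negative of the regression function. The known examples are assembled by hand from the data, so one may hope that gradient descent from an unstructured random starting point cannot reach them. We determine what it can reach. Consider fully connected ReLU networks with two hidden layers, whose initial weights and biases are independent and identically distributed within each layer, and train all parameters until convergence. We show that a continuous learning rule can be approximated by the resulting interpolating predictors if and only if it has the symmetries imposed by the distribution of the first-layer weights. The shape of this distribution may be prescribed, and the result holds for all small step sizes, all batch sizes, and all sample orders. Consequently, there are i.i.d.\ initializations from which gradient descent interpolates noisy data and learns with the minimax rate in fixed dimension. From others it converges with the same rate to the negative regression function, along almost identical training curves. The networks are very wide, and the remaining initial distributions are designed for the rule at hand.
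\end{abstract}

\section{Introduction}

Neural networks are often trained until they fit their training set, even if the labels are noisy \cite{ZBHRV17}. A network that is large enough for this has many global minima, and M\"ucke and Steinwart \cite{MS19} showed how different these can be. For ReLU networks with two hidden layers they constructed interpolating predictors that imitate a histogram rule away from the samples, and others that imitate its negative. In this regime, minimizing the empirical risk therefore says nothing about learning.

The usual reply is that one does not use an arbitrary minimizer, but the one selected by gradient descent. The minima of \cite{MS19} are computed from the data, and as noted in \cite{HHLS23}, their existence does not tell us what training does. The adversarial starting points found experimentally in \cite{LPA20} depend on the data, too. In contrast, common initializations such as \cite{HZRS15} ignore the data and have almost no structure: all parameters are independent, and within a layer all weights have the same distribution, as do all biases. This leads to the question studied here. \emph{Which learning rules can arise if such an i.i.d.\ initialization is trained to a global minimum?}

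One restriction is well known. Training from an i.i.d.\ initialization is equivariant under permutations of the input coordinates, and under rotations if the first-layer weights are centered Gaussians \cite{Ng04,LZA21}. In the opposite direction, gradient methods can emulate arbitrary learning algorithms if the network is built for this purpose \cite{FL18,AS20,Welper20,AKMSS21}. These constructions assign the initial weights individually, and they stop training after a prescribed number of steps or by a designed criterion. A related result for random weights uses recurrent convolutional architectures and restarts \cite{GKKZ22}. Abbe and Boix-Adser\`a \cite{AB22} asked what remains of universality for regular architectures and initializations, and derived limitations from equivariance. Whether there are limitations of any other kind was, to our knowledge, not known. On the statistical side, interpolation with the tangent kernel of a ReLU network of fixed depth is inconsistent in fixed dimension, which can be repaired at infinite width by changing the activation function \cite{HHLS23}. Positive and negative results for gradient descent without interpolation can be found in \cite{DK22} and \cite{HS22}, respectively.

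First, we show that, as long as the width is not restricted, symmetry is the only limitation. We fix any distribution $\nu$ of finite, positive variance for the first-layer weights, up to a scale factor, and consider fully connected ReLU networks with two hidden layers. For every continuous learning rule that has the symmetries of $\nu$, we find an i.i.d.\ initialization from which gradient descent converges to a network that interpolates the data and follows the rule away from the samples. All parameters are trained, no regularization or stopping rule is used, and the same initialization works for stochastic gradient descent with any batch size and order. The main difficulty is that no individual weight can be set. We overcome it by showing that an i.i.d.\ layer can approximate every smooth symmetric function together with its gradient.

Second, we derive the statistical consequences. Both the good and the bad behavior described in \cite{MS19} occur for gradient descent from data-independent i.i.d.\ initializations, and in both cases the convergence takes place at the minimax rate, without a logarithmic factor. Moreover, the risk bounds of any estimator over permutation invariant nonparametric classes with bounded marginal densities can be matched by such trained, interpolating networks.

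In Section \ref{sec:main} we describe the training procedure and state the characterization. Section \ref{sec:learning} contains the learning guarantees and a discussion. The proofs are given in Appendices \ref{app:training} to \ref{app:learning}, of which Appendix \ref{app:layer} on i.i.d.\ layers can be read independently.

\section{Gradient descent from i.i.d.\ initializations}\label{sec:main}

Let $X:=[0,1]^d$ and $Y:=[-1,1]$. We write $|\cdot|$ for Euclidean norms, $B(x,t)$ for open Euclidean balls, and $\relu t:=\max\{0,t\}$, applied coordinate-wise to vectors. With $\bar x:=(x,1)$ and $\bd:=d+1$ we have
\begin{equation}\label{eq:positive}
1\leq \ip{\bar x}{\bar x'}\leq \bd\,,\qquad x,x'\in X .
\end{equation}
A data set $D=((x_1,y_1),\dots,(x_n,y_n))\in(X\times Y)^n$ is \emph{$\e$-separated} if $|x_i-x_j|\geq\e$ for all $i\neq j$. We put $D_X^{+\e}:=\bigcup_i B(x_i,\e)$ and say that $f$ \emph{interpolates} $D$ if $f(x_i)=y_i$ for all $i$. Throughout, $\nu$ is a distribution on $\R$ with finite, positive variance.

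\subsection{Networks and Training Runs}

A network with two hidden layers of widths $p_1$ and $p_2$ is a function
\begin{equation}\label{eq:net}
f_\theta(x):=\bigl\langle a,\ \bigl|V\relu{Wx+b}+\beta\bigr|_+\bigr\rangle+\gamma\,,\qquad \theta=(W,b,V,\beta,a,\gamma),
\end{equation}
where $W\in\R^{p_1\times d}$, $b\in\R^{p_1}$, $V\in\R^{p_2\times p_1}$, $\beta,a\in\R^{p_2}$, and $\gamma\in\R$. A \emph{gradient} is any vector obtained from the chain rule when each neuron with vanishing pre-activation is given some slope in $[0,1]$.

\begin{definition}[Training Run]
Let $\eta>0$. An \emph{$\eta$-run} on $D$ is a sequence $(\theta_k)_{k\geq0}$ with
\[
\theta_{k+1}=\theta_k-\sum_{i=1}^n\eta_{k,i}\bigl(f_{\theta_k}(x_i)-y_i\bigr)G_{k,i}\,,
\]
where $G_{k,i}$ is a gradient of $\theta\mapsto f_\theta(x_i)$ at $\theta_k$, and the step sizes satisfy $\eta_{k,i}\in[0,\eta]$ and $\sum_k\eta_{k,i}=\infty$ for all $i$.
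\end{definition}

Constant step sizes give gradient descent for the least squares loss. Setting $\eta_{k,i}=0$ outside the current batch gives stochastic gradient descent (SGD). Since our results hold for all runs simultaneously, the step sizes and batches may be chosen adaptively.

\begin{definition}[I.I.D.\ Initialization]
A random parameter $\theta_0$ is an \emph{i.i.d.\ initialization of type $\nu$} if all its entries are independent, the entries of each of $W,b,V,\beta,a$ are identically distributed, and the entries of $W/\lambda$ have distribution $\nu$ for some $\lambda>0$.
\end{definition}

Such an initialization is thus described by six distributions on the real line. In particular, the neurons of each layer are exchangeable.

\subsection{Attainable and Symmetric Learning Rules}

A \emph{learning rule} for sample size $n$ is a continuous map $(D,x_0)\mapsto A_D(x_0)\in Y$, defined whenever $x_0,x_1,\dots,x_n$ are pairwise distinct. It need not fit the data. An interpolating network can therefore follow it only outside small neighborhoods of the samples, as is the case for the inflated histograms of \cite{MS19}.

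\begin{definition}[Attainable Rule]\label{def:attain}
A learning rule $A$ is \emph{$\nu$-attainable} if for every $\e\in(0,1)$ there is a $p^*$ such that, for all widths $p_1,p_2\geq p^*$, there are an i.i.d.\ initialization $\theta_0$ of type $\nu$ and an $\eta>0$ with the following property. For every $\e$-separated $D$ and every distribution $Q$ on $X$, with probability at least $1-\e$, every $\eta$-run on $D$ that starts at $\theta_0$ converges, and its limit network $f_\infty$ interpolates $D$ and satisfies
\begin{equation}\label{eq:attain}
\sup_{x\in X}|f_\infty(x)|\leq4\qquad\text{and}\qquad\int_{X\setminus D_X^{+\e}}(f_\infty-A_D)^2\,dQ\leq\e\,.
\end{equation}
\end{definition}

Note that the initialization depends neither on $D$ nor on $Q$. Choosing a Dirac measure for $Q$ gives a guarantee at any single test point.

To describe the symmetries, let $w\sim\nu^d$. For $\bx=(x_0,\dots,x_n)\in X^{n+1}$ we denote by $\Lambda(\bx)$ the distribution of $(\ip w{x_0},\dots,\ip w{x_n})$.

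\begin{definition}[Symmetric Rule]
A learning rule $A$ is \emph{$\nu$-symmetric} if it does not depend on the order of the samples and if, for fixed labels, $A_D(x_0)$ depends on $\bx$ only through $\Lambda(\bx)$.
\end{definition}

\begin{lemma}\label{lem:sym}
Let $\bx,\bx'\in X^{n+1}$.
\begin{enumerate}
\item If $\Lambda(\bx)=\Lambda(\bx')$, then $\ip{x_i}{x_j}=\ip{x_i'}{x_j'}$ for all $i,j$.
\item If $\nu$ is a centered Gaussian, then $\Lambda(\bx)=\Lambda(\bx')$ if and only if one orthogonal map sends each $x_i$ to $x_i'$.
\item If $\nu$ is the standard exponential distribution, then $\Lambda(\bx)=\Lambda(\bx')$ if and only if one permutation of the coordinates sends each $x_i$ to $x_i'$.
\end{enumerate}
\end{lemma}

In particular, a rule that ignores the order of the samples and uses the inputs only through their distances is $\nu$-symmetric for every $\nu$.

\begin{example}[Good and bad moving window rule]\label{ex:window}
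Let $s\in(0,1]$, let $T:Y\to Y$ be continuous, and put $k(t):=\min\{1,\relu{2-t}\}$. Then
\[
A_D(x):=\frac{\sum_{i}k(|x-x_i|/s)\,T(y_i)}{\max\bigl\{1,\sum_{i}k(|x-x_i|/s)\bigr\}}
\]
is $\nu$-symmetric for every $\nu$. We call it \emph{good} for $T(y)=y$ and \emph{bad} for $T(y)=-y$.
\end{example}

We can now state the main result. Its proof is given in Appendix \ref{app:main}.

\begin{theorem}[Characterization]\label{thm:main}
Let $n,d\geq1$. A learning rule is $\nu$-attainable if and only if it is $\nu$-symmetric. In this case, $\theta_0$ and $\eta$ can be chosen such that, on the event of Definition \ref{def:attain}, gradient descent with constant step sizes $\eta_{k,i}=\eta$ satisfies
\begin{align}
\frac1n\sum_{i=1}^n|f_{\theta_k}(x_i)-y_i|&\leq5\Bigl(1-\frac1{2\bd}\Bigr)^k,\label{eq:speed}\\
\max_{i\leq n}\,\Bigl|f_{\theta_k}(x_i)-y_i+(2+y_i)\bigl(1-|\bar x_i|^2/\bd\bigr)^k\Bigr|&\leq\e\label{eq:curve}
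\end{align}
for all $k\geq0$.
\end{theorem}

Necessity is the equivariance argument of \cite{Ng04,LZA21}. For sufficiency, we let training store the data in some of the weights and let the rest of the network read them, an idea that goes back to \cite{FL18,AS20}. Random biases give the first-layer neurons distinct labels, much like random node features in graph networks \cite{ACGL21}. According to the order of these labels, some neurons compute an address of the input, and others serve as memory cells, one for each address. If fewer than $n$ cells other than the addressed one are occupied, the network returns the content of the addressed cell. This is always the case at a training input, so training is essentially linear. At a test input, $n$ other cells are eventually occupied, and the network evaluates the rule instead.

This mechanism is a symmetric function of the outputs of the first layer, and it has to be implemented by independent weights. To this end, we tilt their distribution exponentially, so that a second-layer neuron becomes rarer as its pre-activation grows. Every unwanted combination of weights and bias is then either never active or too rare to occur.

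Finally, the theorem fails if a hidden layer is removed.

\begin{proposition}\label{prop:shallow}
Let $n=1$. For ReLU networks with one hidden layer, the symmetric rule $A_D(x):=-y_1$ is not attainable, even if arbitrary data-independent distributions of $\theta_0$ are allowed.
\end{proposition}

\section{Learning properties of the trained networks}\label{sec:learning}

Now let $D\sim P^n$ be independent of $\theta_0$, where $P$ is a distribution on $X\times Y$ with marginal $P_X$ and regression function $f_P^*$. Recall that $\lnorm{f-f_P^*}^2$ is the excess least squares risk of $f$. For continuous $T:Y\to Y$ we write $f_{P,T}(x):=\int T(y)\,P(dy|x)$. We use the following assumption from \cite{MS19}.

\begin{assumption}\label{ass:phi}
We have $P_X(B(x,t))\leq\varphi(t)$ for all $x\in X$ and $t>0$, where $\varphi(t)\to0$ for $t\to0$.
\end{assumption}

Every $P_X$ without atoms satisfies this for some $\varphi$, and no density is required. A \emph{training scheme of type $\nu$} specifies, for each $n$, two widths, an i.i.d.\ initialization of type $\nu$, and a step size bound $\eta_n$. The next two theorems are proved in Appendix \ref{app:learning}.

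\begin{theorem}[(Non)-consistency and Learning Rates]\label{thm:rates}
Fix $\nu$, $\varphi$, $\alpha\in(0,1]$, and a continuous $T:Y\to Y$. Then there is a training scheme of type $\nu$ such that the following holds for all $P$ satisfying Assumption \ref{ass:phi}. With probability at least $1-2/n$, all $\eta_n$-runs converge to networks $f_\infty$ that interpolate $D$ and satisfy
\[
\lnorm{f_\infty-f_{P,T}}^2\leq Z_n\,,
\]
where $Z_n$ is a random variable depending only on $D$ and $\E Z_n\to0$. If $f_{P,T}$ is $\alpha$-H\"older continuous with constant $|f_{P,T}|_\alpha$, then
\[
\E Z_n\leq c_d\bigl(1+|f_{P,T}|_\alpha^2\bigr)\,n^{-\frac{2\alpha}{2\alpha+d}}
\]
for all $n\geq1$, where $c_d$ depends only on $d$.
\end{theorem}

For $T(y)=y$ the trained networks are consistent and achieve the classical minimax rate \cite{Stone82,GKKW02}. For $T(y)=-y$ they converge to $-f_P^*$, so that their excess risk tends to $4\lnorm{f_P^*}^2$, which is four times that of the zero function. For $T(y)=y^2$, minimizing the least squares loss yields a consistent estimate of the conditional second moment.

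The next theorem compares the trained networks with an arbitrary measurable estimator $D\mapsto g_D:X\to Y$. We write $\mathcal E(g,P):=\E\lnorm{g_D-f_P^*}^2$. For a permutation $\pi$ of the coordinates, let $P^\pi$ be the distribution of $(\pi x,y')$, where $x\sim P_X$ and $y'\in\{-1,1\}$ has conditional mean $f_P^*(x)$.

\begin{theorem}[Comparison with Arbitrary Estimators]\label{thm:any}
Let $\nu$ be the standard exponential distribution, $g$ be an estimator for sample size $n$, $K\geq1$, and $\e>0$. Then there are widths, an i.i.d.\ initialization of type $\nu$, and an $\eta>0$ such that the following holds for all $P$ whose marginal has a Lebesgue density bounded by $K$. With probability at least $1-\e$, all $\eta$-runs converge to interpolating networks with $\lnorm{f_\infty-f_P^*}^2\leq Z$, where $Z$ depends only on $D$ and
\[
\E Z\leq\max_\pi\mathcal E(g,P^\pi)+\e\,.
\]
\end{theorem}

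The usual isotropic smoothness classes are closed under $P\mapsto P^\pi$, and so are classes of functions that depend on a few unknown coordinates. A single initialization therefore inherits the worst-case bounds of $g$ over all these classes at once. In particular, if $g$ adapts to unknown smoothness, then so does gradient descent, although it uses neither early stopping nor a validation set.

\vspace{0.2cm}
\noindent{\bf Discussion of results.}
First, it was argued in \cite{MS19} that convergence to a global minimum does not imply a learning guarantee. By Theorem \ref{thm:main}, this remains true if we also know that the minimum was found by gradient descent with small steps, that the convergence was exponentially fast, and that the initialization was data-independent and i.i.d. These facts imply equivariance, but they exclude no equivariant rule. It was known that the implicit bias of gradient descent need not be described by a norm or another explicit regularizer \cite{RC20,VS21}. Here we see that any description of it has to use the particular distributions of the initial parameters.

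Second, the predictions on the training set described by \eqref{eq:curve} do not involve the rule $A$. The good and the bad scheme thus produce the same training curves, sample by sample and up to an arbitrarily small error. Restarting from a new random initialization, or changing the batches, does not reveal the bad scheme either, since its runs agree with each other with high probability. Moreover, in \cite{MS19} it was asked whether there must be a useful candidate among several networks trained by SGD. For the bad scheme there is, with high probability, none among any fixed number of restarts.

Third, let us state what is not shown. Our widths are enormous and $\eta$ is tiny, so that \eqref{eq:speed} bounds the number of steps but not their cost. Unlike the emulations in \cite{AS20,AKMSS21}, the construction is not efficient. The distributions of $b$, $V$, $\beta$, and $a$ depend on the rule and are not symmetric around zero, and the layers have very different scales. Hence we do not claim that the initialization of \cite{HZRS15} behaves in either of the two extreme ways. It remains open which rules are attainable with polynomial width, with sign-symmetric distributions in all layers, or with one hidden layer and large $n$.

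\appendix

\section{Training close to a linear model}\label{app:training}

The following lemma is a perturbation argument in the spirit of lazy training \cite{COB19}. We need it for arbitrary step sizes and under assumptions that hold only in a thin neighborhood of the unperturbed trajectories.

\begin{lemma}\label{lem:train}
Let $\psi_1,\dots,\psi_n$ be pairwise orthogonal vectors in a Euclidean space with $1\leq|\psi_i|^2\leq\bd$. Let $\sigma^*\in[0,4]^n$, $\rho_0\in(0,1]$, and $\kappa:=\rho_0/(41n^2\bd)$. Write $u(\sigma):=\sum_i\sigma_i\psi_i/|\psi_i|^2$, and let $U$ be the closed $\rho_0$-neighborhood of $\{u(\sigma):0\leq\sigma_i\leq\sigma_i^*\text{ for all }i\}$. Assume that $r_1,\dots,r_n:U\to\R$ satisfy
\begin{equation}\label{eq:almostlinear}
|r_i(0)+\sigma_i^*|\leq\kappa\,,\qquad|r_i(u)-r_i(u')-\ip{\psi_i}{u-u'}|\leq\kappa|u-u'|\,,\qquad u,u'\in U.
\end{equation}
Let $\eta_{k,i}\in[0,1/\bd]$ with $\sum_k\eta_{k,i}=\infty$ for all $i$. Let $(u_k)$ be a sequence with $u_0=0$ such that, whenever $u_k\in U$,
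\[
u_{k+1}=u_k-\sum_i\eta_{k,i}\,r_i(u_k)\,G_{k,i}\qquad\text{for some $G_{k,i}$ with }|G_{k,i}-\psi_i|\leq\kappa\,.
\]
Then $(u_k)$ stays in $U$ and converges to some $u_\infty$ with $r_i(u_\infty)=0$ for all $i$ and $|u_\infty-u(\sigma^*)|\leq\rho_0$. If all $\eta_{k,i}$ equal $1/\bd$, then also
\begin{equation}\label{eq:constantstep}
\sum_i|r_i(u_k)|\leq5n\Bigl(1-\frac1{2\bd}\Bigr)^k,\qquad\bigl|r_i(u_k)+\sigma_i^*(1-|\psi_i|^2/\bd)^k\bigr|\leq\rho_0\,.
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:train}}
Assume that $u_0,\dots,u_k\in U$. For $l\leq k$ we put $t_{l,i}:=\eta_{l,i}|\psi_i|^2\in[\eta_{l,i},1]$ and
\[
E_l:=\sum_i|r_i(u_l)|\,,\qquad S_l:=\sum_i\eta_{l,i}|r_i(u_l)|\,.
\]
We further define $\sigma_{0,i}:=0$, $\sigma_{l+1,i}:=\sigma_{l,i}-t_{l,i}r_i(u_l)$, and $\zeta_{l,i}:=r_i(u_l)+\sigma_i^*-\sigma_{l,i}$. Then $|u_{l+1}-u_l|\leq2\bd S_l$, and by orthogonality $\ip{\psi_i}{u_{l+1}-u_l}$ differs from $\sigma_{l+1,i}-\sigma_{l,i}$ by at most $\bd\kappa S_l$. For $l<k$, \eqref{eq:almostlinear} therefore gives
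\begin{equation}\label{eq:recursion}
\bigl|r_i(u_{l+1})-(1-t_{l,i})r_i(u_l)\bigr|=|\zeta_{l+1,i}-\zeta_{l,i}|\leq3\bd\kappa S_l\,.
\end{equation}
Summing over $i$ and using $3n\bd\kappa\leq1/2$ we obtain
\begin{equation}\label{eq:descent}
E_{l+1}\leq E_l-S_l/2\,.
\end{equation}
Since $S_k\leq E_k$ and $E_0\leq5n$, it follows that $\sum_{l\leq k}S_l\leq10n$, and hence $|\zeta_{l,i}|\leq31n\bd\kappa$ for all $l\leq k$. Now
\[
\sigma_{l+1,i}=(1-t_{l,i})\,\sigma_{l,i}+t_{l,i}\,(\sigma_i^*-\zeta_{l,i})
\]
is a convex combination, so $\sigma_{k+1,i}$ has distance at most $31n\bd\kappa$ from $[0,\sigma_i^*]$. Moreover, $|u_{k+1}-u(\sigma_{k+1})|\leq\kappa\sum_{l\leq k}S_l\leq10n\kappa$. As $31n^{3/2}\bd\kappa+10n\kappa\leq\rho_0$, we conclude that $u_{k+1}\in U$.

By induction, all these estimates hold for all $k$. In particular $\sum_kS_k<\infty$, so $(u_k)$ and $(\sigma_k)$ converge. Since $r_i$ is continuous, $\sum_k\eta_{k,i}|r_i(u_k)|<\infty$, and $\sum_k\eta_{k,i}=\infty$, we have $r_i(u_\infty)=0$. Consequently $|\lim_k\sigma_{k,i}-\sigma_i^*|\leq31n\bd\kappa$, and $|u_\infty-u(\sigma^*)|\leq\rho_0$ follows as before. Finally, \eqref{eq:constantstep} is obtained by iterating \eqref{eq:descent} and \eqref{eq:recursion}.
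\end{proofof}

\section{Approximation of symmetric functions by i.i.d.\ layers}\label{app:layer}

\subsection{Auxiliary Results on Shallow Networks}

For a \emph{shallow network} $\Psi(h)=\gamma+\sum_ka_k\relu{\ip{v_k}h+\beta_k}$ on $\R^N$, let $\partial\Psi(h)$ be the set of its gradients with respect to $h$. These are the vectors $\sum_ka_ks_kv_k$, where $s_k\in[0,1]$ equals $1$ or $0$ if $\ip{v_k}h+\beta_k$ is positive or negative, respectively. Let $H\subset\R^N$ be compact, $\Phi:\R^N\to\R$ be smooth, and $\kappa>0$. We call $\Psi$ \emph{$\kappa$-close to $\Phi$ on $H$} if
\begin{equation}\label{eq:close}
|\Psi(h)-\Phi(h)|<\kappa\quad\text{and}\quad|g-\nabla\Phi(h)|<\kappa\qquad\text{for all }h\in H,\ g\in\partial\Psi(h).
\end{equation}
The following operations change neither $\Psi$ nor $\partial\Psi$ on $H$: moving a positive factor between $a_k$ and $(v_k,\beta_k)$; merging neurons with the same $(v_k,\beta_k)$ whose output weights have the same sign; and adding or deleting neurons that have $a_k=0$ or a negative pre-activation on all of $H$.

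\begin{lemma}\label{lem:close}
\begin{enumerate}
\item For a fixed number of neurons, the parameters satisfying \eqref{eq:close} form an open set.
\item There is a shallow network with $\gamma=0$ and all $v_k\in[0,\infty)^N$ that satisfies \eqref{eq:close}.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:close}}
For the first assertion, consider a convergent sequence of parameters violating \eqref{eq:close}. Along a subsequence, the corresponding points $h$ and slopes $s_k$ converge. The limit slopes are admissible for the limit parameter at the limit point, and hence the limit parameter violates \eqref{eq:close}.

The second assertion follows from a classical argument, see \cite{Pinkus99}. On $H$ we can approximate $\Phi$ and its gradient uniformly by a polynomial. By the polarization identity
\[
j!\,h_{i_1}\cdots h_{i_j}=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\Bigl(\sum_{l\in S}h_{i_l}\Bigr)^j,
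\]
this polynomial is a finite sum of functions $q(\ip vh)$ with univariate polynomials $q$ and $v\in[0,\infty)^N$. We replace each $q$ by its piecewise linear interpolant on a fine grid of an interval whose interior contains $\{\ip vh:h\in H\}$. Up to a constant, this interpolant is represented with one neuron per grid point. Every slope returned by the chain rule then lies between two adjacent difference quotients, and is thus uniformly close to $q'$. The constants are represented by a neuron with $v_k=0$ and $\beta_k=1$.
\end{proofof}

\subsection{Selecting Neurons by Exponential Tilting}

We write $\one$ for the vector of ones. Since the number of active first-layer neurons will be random, the next result treats several input dimensions at once.

\begin{proposition}\label{prop:layer}
Let $\cN$ be a finite set of positive integers and $\kappa,\delta>0$. For each $N\in\cN$, let the compact set $H_N\subset\R^N$ and the smooth function $\Phi_N:\R^N\to\R$ be invariant under permutations of the coordinates. Then there are $c>0$ and $M_0$ such that for every $M\geq M_0$ there are three finitely supported distributions on $\R$ with the following property. If $N\in\cN$ and the entries of $V\in\R^{M\times N}$, $\beta\in\R^M$, and $a\in\R^M$ are drawn independently from the first, second, and third distribution, respectively, then with probability at least $1-\delta$ the shallow network
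\begin{equation}\label{eq:randomlayer}
h\mapsto\bigl\langle a,\relu{V(h+c\one)+\beta}\bigr\rangle
\end{equation}
is $\kappa$-close to $\Phi_N$ on $H_N$.
\end{proposition}

\begin{proofof}{Proposition \ref{prop:layer}}

\noindent{\bf Templates.}
For each $N\in\cN$ we take a network from Lemma \ref{lem:close} and rescale its neurons so that all output weights are $\pm1$. By openness, we may perturb these networks so that the entries of all their vectors $v_k$, taken together, are positive and linearly independent over $\mathbb Q$. Averaging a network over all permutations $\pi$ of its inputs preserves \eqref{eq:close}, because $H_N$ and $\Phi_N$ are invariant. After absorbing the factor $1/N!$ into $(v_k,\beta_k)$ we obtain networks
\[
\Psi_N(h)=\sum_{k\in K_N}\sum_\pi a_k\relu{\ip{\pi v_k}h+\beta_k}\,,\qquad a_k\in\{-1,1\},
\]
that are $\kappa$-close to $\Phi_N$ on $H_N$. Here the index sets $K_N$ are disjoint, and we denote their union by $K$.

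\smallskip\noindent{\bf The three distributions.}
Let $t\geq2$ be an integer and $\omega>1$, both to be chosen later. We put
\[
(R_k,\tau_k):=\begin{cases}(t,\,t^{-1})&\text{if }a_k=1,\\(t^4,\,t^{-6})&\text{if }a_k=-1.\end{cases}
\]
Let $\cV$ be the set of all entries of the vectors $\tau_kv_k$, $k\in K$. These entries are still linearly independent over $\mathbb Q$. Let $z_*:=-\max\cN\cdot\max\cV$. By a \emph{row} we mean a vector $v\in(\cV\cup\{z_*\})^N$ with $N\in\cN$. We write $\Sigma(v)$ for the sum of its entries, and $\Sigma_k:=\Sigma(\tau_kv_k)>0$. Every row containing $z_*$ has $\Sigma(v)<0$. Together with linear independence this shows
\begin{equation}\label{eq:key}
\Sigma(v)=\Sigma_k\quad\Longleftrightarrow\quad v\text{ is a permutation of }\tau_kv_k\,.
\end{equation}
Let $\Gamma>0$ be the smallest non-zero value of $|\Sigma(v)-\Sigma_k|$ over all rows and all $k\in K$. We choose $c>0$ such that $\ip vh+\tau_k\beta_k<c\,\Gamma$ for all $N\in\cN$, all rows $v$ of length $N$, all $h\in H_N$, and all $k\in K$. The distributions are now defined as follows.
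\begin{itemize}
\item An entry of $V$ equals $z\in\cV$ with probability $\omega^{-z}$, and $z_*$ otherwise.
\item An entry of $\beta$ receives the mark $k\in K$ with probability $R_k\omega^{\Sigma_k}/M$, and then equals $\tau_k\beta_k-c\Sigma_k$. Otherwise it equals a fixed number, which is so small that the pre-activation is negative on $H_N$ for all $N\in\cN$ and all rows of length $N$.
\item An entry of $a$ equals $-t^4$ with probability $t^{-2}$, and $1$ otherwise.
\end{itemize}
These are probability distributions if $\omega$ is large and $M\geq M_0:=\sum_kR_k\omega^{\Sigma_k}$.

\smallskip\noindent{\bf The neurons that matter.}
Fix $N\in\cN$. A neuron of \eqref{eq:randomlayer} with row $v$ and mark $k$ has the pre-activation
\[
\ip vh+\tau_k\beta_k+c\,(\Sigma(v)-\Sigma_k)\,.
\]
If $\Sigma(v)<\Sigma_k$, this is negative on $H_N$, so the neuron can be deleted, as can all unmarked neurons. If $\Sigma(v)\geq\Sigma_k$, then $v\in\cV^N$ has probability $\omega^{-\Sigma(v)}$. The number of neurons with row $v$ and mark $k$ is then binomially distributed with mean
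\[
R_k\,\omega^{\Sigma_k-\Sigma(v)}\,.
\]
Hence the probability that some neuron has $\Sigma(v)>\Sigma_k$ is at most
\begin{equation}\label{eq:garbage}
|K|\,|\cV|^N\,t^4\,\omega^{-\Gamma}.
\end{equation}
If there is no such neuron, then by \eqref{eq:key} all remaining neurons have a pre-activation of the form $\tau_k(\ip{\pi v_k}h+\beta_k)$ with $k\in K_N$.

\smallskip\noindent{\bf The output weights.}
For such a pair $(k,\pi)$, let $n^+$ and $n^-$ be the numbers of its copies with output weights $1$ and $-t^4$. They are binomially distributed with means $R_k(1-t^{-2})$ and $R_kt^{-2}$. After merging and rescaling, the copies form two neurons with pre-activation $\ip{\pi v_k}h+\beta_k$ and output weights
\[
(\tau_kn^+,\,-\tau_kt^4n^-)=\begin{cases}(n^+/t,\,-t^3n^-)&\text{if }a_k=1,\\(n^+/t^6,\,-n^-/t^2)&\text{if }a_k=-1.\end{cases}
\]
In the first case, $n^-=0$ with probability at least $1-1/t$. Since the variance of a binomial distribution is bounded by its mean, Chebyshev's inequality shows that for $t\to\infty$ this pair converges in probability to $(1,0)$ in the first case and to $(0,-1)$ in the second, uniformly in $\omega$ and $M$. The limit network is $\Psi_N$ together with some neurons of output weight zero. By the first part of Lemma \ref{lem:close}, we can thus fix $t$ such that, for each $N\in\cN$ and all admissible $\omega$ and $M$, the merged network is $\kappa$-close to $\Phi_N$ with probability at least $1-\delta/2$. This determines $\cV$, $\Gamma$, and $c$. Finally, we choose $\omega$ so large that $\sum_{z\in\cV}\omega^{-z}\leq1$ and \eqref{eq:garbage} is at most $\delta/2$ for all $N\in\cN$.
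\end{proofof}

\section{Characterization of the attainable rules}\label{app:main}

\subsection{Necessity of Symmetry}

\begin{proofof}{Lemma \ref{lem:sym}}
The covariance matrix of $\Lambda(\bx)$ is the variance of $\nu$ times the Gram matrix of $\bx$. This gives the first assertion. The second follows since a centered Gaussian is determined by its covariance, and the Gram matrix determines $\bx$ up to an orthogonal map. For exponential $\nu$, the Laplace transform of $\Lambda(\bx)$ at $t\in[0,\infty)^{n+1}$ equals $\prod_{j=1}^d(1+\sum_it_ix_{i,j})^{-1}$. By unique factorization of polynomials, it determines the $d$ vectors $(x_{0,j},\dots,x_{n,j})$ up to their order. The converse is clear.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}, necessity}
Let $A$ be $\nu$-attainable, and let $(D,x_0)$ and $(D',x_0')$ have the same labels and $\Lambda(\bx)=\Lambda(\bx')$. We choose $\e<1/2$ smaller than all distances within $\bx$ and $\bx'$, and take $\theta_0$ and $\eta$ from Definition \ref{def:attain}. By coupling the rows of $W$, we find a copy $\theta_0'$ of $\theta_0$ that differs from it only in the first weight matrix and satisfies $Wx_i=W'x_i'$ for $i=0,\dots,n$.

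We run gradient descent with constant step sizes $\eta$ and slope $0$ at all kinks, from $\theta_0$ on $D$ and from $\theta_0'$ on $D'$. One step changes the pre-activation of a first-layer neuron at $x_j$ by a linear combination of the numbers $\ip{\bar x_i}{\bar x_j}$. Its coefficients, as well as the updates of $V,\beta,a,\gamma$, depend only on the labels, on $V,\beta,a,\gamma$, and on the first-layer pre-activations at $x_1,\dots,x_n$. Lemma \ref{lem:sym} and induction thus give $f_{\theta_k}(x_0)=f_{\theta_k'}(x_0')$ for all $k$. With probability at least $1-2\e>0$, both runs satisfy \eqref{eq:attain} for the Dirac measures at $x_0$ and $x_0'$, respectively. Hence $|A_D(x_0)-A_{D'}(x_0')|\leq2\sqrt\e$, and we let $\e\to0$. Reordering the samples does not change the run, so the same argument shows that it does not change $A$.
\end{proofof}

\subsection{Sufficiency of Symmetry}

\begin{proofof}{Theorem \ref{thm:main}, sufficiency}
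Let $A$ be $\nu$-symmetric and $\delta:=(\e/(40n))^2$. We may assume that $\e$ is so small that the compact set
\[
\cK:=\{\bx\in X^{n+1}:|x_i-x_j|\geq\e\text{ for all }i\neq j\}
\]
is non-empty. The first four steps construct the initialization and do not involve $D$ or $Q$.

\smallskip\noindent{\bf Step 1: Addresses.}
Let $I:=[1/\bd,3\bd]$ and $q_i(\bx):=\ip{\bar x_i}{\bar x_0}/|\bar x_i|^2$. By \eqref{eq:positive} we have $(y+2)q_i(\bx)\in I$ for all $y\in Y$. For $\bx\in\cK$ and $t\in I^n$ we define $\tilde A(\bx,t):=A_D(x_0)$, where $D$ has the inputs $x_1,\dots,x_n$ and its labels are the projections of $t_i/q_i(\bx)-2$ onto $Y$. Then $\tilde A$ is continuous, and by Lemma \ref{lem:sym} it depends on $\bx$ only through $\Lambda(\bx)$.

Let $d_W$ denote the $1$-Wasserstein distance, where $\R^{n+1}$ carries the maximum norm and $\R^d$ the $\ell_1$-norm. Since $\Lambda$ is continuous and $\cK\times I^n$ is compact, there is a $\tau>0$ such that for $\bx,\bx'\in\cK$
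\[
d_W(\Lambda(\bx),\Lambda(\bx'))\leq4\tau\quad\Longrightarrow\quad\sup_{t\in I^n}|\tilde A(\bx,t)-\tilde A(\bx',t)|\leq\delta\,.
\]
We may assume $\tau\leq c_\nu/2$, where $c_\nu:=\min_{\inorm v=1}\E|\ip wv|>0$. Put $s:=\min\{\tau,c_\nu\e/(2\sqrt d)\}$.

For independent $w_1,\dots,w_m\sim\nu^d$ and $\xi_1,\dots,\xi_m$ uniformly distributed on $[0,s]$, we define the \emph{address} of $x\in X$ by
\[
C(x):=\bigl(\lfloor(\ip{w_l}x+\xi_l)/s\rfloor\bigr)_{l\leq m}\in\Z^m .
\]
Empirical measures of integrable random vectors converge almost surely in $d_W$. We can thus fix $m$, and then a finite set $\cC\subset\Z^m$, such that with probability at least $1-2\delta$
\begin{equation}\label{eq:goodaddress}
d_W\Bigl(\frac1m\sum_{l\leq m}\delta_{w_l},\,\nu^d\Bigr)\leq\tau\qquad\text{and}\qquad C(x)\in\cC\text{ for all }x\in X,
\end{equation}
where $\delta_{w_l}$ is the Dirac measure at $w_l$. This event has two consequences. First, for $|x-x'|\geq\e$ it gives $\frac1m\sum_l|\ip{w_l}{x-x'}|\geq(c_\nu-\tau)\inorm{x-x'}\geq s$, and therefore
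\begin{equation}\label{eq:distinct}
|x-x'|\geq\e\quad\Longrightarrow\quad C(x)\neq C(x')\,.
\end{equation}
Second, the rule can be evaluated from the addresses alone. For $C_0,\dots,C_n\in\cC$, let $\hat\Lambda$ be the empirical measure of the $m$ points $s\,(C_{0,l},\dots,C_{n,l})$, and fix a minimizer $\hat\bx(C_0,\dots,C_n)$ of $d_W(\hat\Lambda,\Lambda(\cdot))$ over $\cK$. The map $\hat\bx$ is deterministic. Now let $\bx\in\cK$ and $C_i=C(x_i)$. The map $w\mapsto(\ip w{x_i})_i$ is $1$-Lipschitz and $|sC_{i,l}-\ip{w_l}{x_i}|\leq s$, so \eqref{eq:goodaddress} gives $d_W(\hat\Lambda,\Lambda(\bx))\leq2\tau$. By the triangle inequality and the choice of $\tau$ we obtain
\begin{equation}\label{eq:decode}
\sup_{t\in I^n}\bigl|\tilde A\bigl(\hat\bx(C(x_0),\dots,C(x_n)),t\bigr)-\tilde A(\bx,t)\bigr|\leq\delta\,,\qquad\bx\in\cK.
\end{equation}

Finally, let $\vartheta:=\delta/(6m)$. We call $x$ \emph{safe} if all numbers $(\ip{w_l}x+\xi_l)/s$ have distance at least $3\vartheta$ from $\Z$. These numbers are uniformly distributed modulo one, so each fixed $x$ is safe with probability at least $1-\delta$. The random offsets $\xi_l$ take the place of the data-dependent alignment in \cite{MS19}.

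\smallskip\noindent{\bf Step 2: Reading the memory.}
We order $\cC$ linearly. For $C\in\cC$ and $S=\{C_1<\dots<C_n\}\subset\cC\setminus\{C\}$ we define
\begin{align*}
T_C&:=\bigl\{\mu\in[0,3\bd]^\cC:\ \mu_C\leq3\text{ and fewer than $n$ of the $\mu_{C'}$ with $C'\neq C$ are non-zero}\bigr\},\\
E_S&:=\bigl\{\mu\in\R^\cC:\ \mu_{C'}\in I\text{ for }C'\in S\text{ and }\mu_{C'}=0\text{ for }C'\notin S\bigr\}.
\end{align*}
For fixed $C$, these finitely many compact sets are pairwise disjoint. Hence there are smooth functions $F_C:\R^\cC\to[-3,3]$ and a $\rho\in(0,\delta]$ such that $\inorm{\mu'-\mu}<\rho$ implies
\begin{align}
F_C(\mu')&=\mu'_C-2&&\text{if }\mu\in T_C,\label{eq:write}\\
\bigl|F_C(\mu')-\tilde A\bigl(\hat\bx(C,C_1,\dots,C_n),(\mu_{C_i})_i\bigr)\bigr|&\leq\delta&&\text{if }\mu\in E_S.\label{eq:read}
\end{align}
Indeed, it suffices to approximate the continuous function in \eqref{eq:read} on each $E_S$ by a polynomial up to $\delta/2$, and to glue the pieces by cut-off functions with disjoint supports.

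\smallskip\noindent{\bf Step 3: A symmetric function of the first layer.}
We choose integers $N_0\geq\max\{m+|\cC|,2/\delta\}$ and $J\geq9N_0^2/\delta$, and an $R\geq1$ such that $\Vert w\Vert_1+s>R$ has probability at most $\delta/(3N_0)$. Moreover, we put
\[
L:=\frac{4\bd R}\rho\,,\qquad\Delta:=R+5n\bd L\,,\qquad\rho_0:=\min\Bigl\{\frac\rho{4\bd},\frac{\vartheta s}{\bd L}\Bigr\}\,,\qquad\kappa:=\frac{\rho_0}{41n^2\bd}\,,\qquad\kappa':=\frac\kappa{2\bd L}\,.
\]
For $N\in\cN:=\{N_0,\dots,3N_0\}$ let $H_N$ be the union of the disjoint cubes $4\Delta j+[-\Delta,\Delta]^N$, where $j\in\{1,\dots,J\}^N$ has pairwise distinct entries. For $h$ in a neighborhood of such a cube, we arrange the coordinates of $h-4\Delta j$ in the order of increasing $j_l$. We denote the vector of the first $m$ coordinates by $z(h)$, and that of the next $|\cC|$ coordinates by $L\mu(h)\in\R^\cC$. Let $\chi:\R^m\to[0,1]$ be smooth, supported in $(0,1)^m$, and equal to $1$ on $[\vartheta,1-\vartheta]^m$. Then
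\[
\Phi_N(h):=\sum_{C\in\cC}\chi\bigl(z(h)/s-C\bigr)\,F_C(\mu(h))
\]
is smooth and permutation invariant in a neighborhood of $H_N$, and $|\Phi_N|\leq3$. We extend it to $\R^N$ with an invariant cut-off function. Applying Proposition \ref{prop:layer} with $\kappa'$ and $\delta$ yields $c$ and $M_0$, and we set $p^*:=\max\{2N_0,M_0\}$.

\smallskip\noindent{\bf Step 4: The initialization.}
Let $p_1,p_2\geq p^*$. For each first-layer neuron we independently draw $w\sim\nu^d$, an offset $\xi$ uniformly from $[0,s]$, and a label $j$ uniformly from $\{1,\dots,J\}$. Independently of these, we declare the neuron \emph{live} with probability $2N_0/p_1$. Its bias is $c+4\Delta j+\xi$ if it is live, and $-b_*$ otherwise. Here $b_*$ is so large that, with probability at least $1-\delta$, all $p_1$ neurons satisfy $\Vert w\Vert_1+\Delta<b_*$. This defines $W$ and $b$. The entries of $V$, $\beta$, and $a$ are drawn independently from the distributions of Proposition \ref{prop:layer} for $M=p_2$. For each $\lambda>0$,
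\[
\theta_0:=(\lambda W,\ \lambda b,\ V/\lambda,\ \beta,\ a,\ 0)
\]
is then an i.i.d.\ initialization of type $\nu$. As is well known \cite{NSS15}, $\lambda$ does not affect the initial function, but it changes the relative speed of the layers.

Let $N$ be the number of live neurons. We use the $m$ live neurons with the smallest labels to define the addresses, and index the next $|\cC|$ live neurons, the \emph{memory neurons}, by $\cC$. This selection is independent of the $w$ and $\xi$. Let $\Omega$ be the event that
\begin{itemize}
\item $N\in\cN$, the live neurons have distinct labels, and they satisfy $\Vert w\Vert_1+s\leq R$;
\item all neurons satisfy $\Vert w\Vert_1+\Delta<b_*$, and \eqref{eq:goodaddress} holds;
\item the network \eqref{eq:randomlayer} formed with the live columns of $V$ is $\kappa'$-close to $\Phi_N$ on $H_N$.
\end{itemize}
Chebyshev's inequality bounds the probability of $N\notin\cN$ by $2/N_0\leq\delta$. By our other choices, $\Omega$ thus has probability at least $1-7\delta$.

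We write parameters in the form $\theta(u):=\theta_0+\lambda Lu$ with $u=(u_{\rm in},u_V,u_\beta,u_a,u_\gamma)$, where $u_{\rm in}\in\R^{p_1\times\bd}$ belongs to $(W,b)$. Let $h_u(x)\in\R^N$ have the entries
\[
4\Delta j_l+\xi_l+\ip{w_l}x+L\,(u_{\rm in}\bar x)_l\,,\qquad l\text{ live}.
\]
On $\Omega$, and for $|u|\leq5n$ and $x\in X$, we have $h_u(x)\in H_N$. Moreover, the live neurons have the positive pre-activations $\lambda(h_u(x)+c\one)$, while all other first-layer neurons have negative ones. Keeping only the live columns of $V$ and $u_V$, we find $f_{\theta(u)}(x)=\Psi_u(h_u(x))$, where
\[
\Psi_u(h):=\bigl\langle a+\lambda Lu_a,\ \bigl|(V+\lambda^2Lu_V)(h+c\one)+\beta+\lambda Lu_\beta\bigr|_+\bigr\rangle+\lambda Lu_\gamma\,.
\]
There are only finitely many possibilities for $V,\beta,a$ and the set of live neurons. By the first part of Lemma \ref{lem:close}, we can therefore fix a deterministic $\lambda>0$ so small that, on $\Omega$ and for all $|u|\leq5n$:
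\begin{itemize}
\item[(a)] $\Psi_u$ is $\kappa'$-close to $\Phi_N$ on $H_N$;
\item[(b)] for $h\in H_N$, every gradient of $\Psi_u(h)$ with respect to $(u_V,u_\beta,u_a,u_\gamma)$ has norm at most $\kappa/2$.
\end{itemize}
We set $\eta:=(\lambda L)^2/\bd$. In the coordinates $u$, an $\eta$-run is a run with step sizes at most $1/\bd$ that starts at $0$.

\smallskip\noindent{\bf Step 5: Training.}
Let $D$ be $\e$-separated and $Q$ be a distribution on $X$. From now on we assume that $\Omega$ occurs, that $x_1,\dots,x_n$ are safe, and that the points that are not safe have $Q$-measure at most $\sqrt\delta$. By Fubini's theorem and Markov's inequality, this fails with probability at most $(n+7)\delta+\sqrt\delta\leq\e$.

By \eqref{eq:distinct} the addresses $C_i:=C(x_i)$ are distinct. Since $A$ does not depend on the order of the samples, we may assume $C_1<\dots<C_n$. Let $\psi_i$ be the parameter vector whose block $u_{\rm in}$ has the row $\bar x_i$ at the memory neuron $C_i$, and which vanishes elsewhere. These vectors are pairwise orthogonal with $1\leq|\psi_i|^2\leq\bd$. We abbreviate $\mu_u(x):=\mu(h_u(x))$. Since $\inorm{\mu_0(x)}\leq R/L=\rho/(4\bd)$, the numbers
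\[
\sigma_i^*:=y_i+2-\mu_0(x_i)_{C_i}
\]
lie in $[0,4]$. Let $u(\sigma)$ and $U$ be as in Lemma \ref{lem:train}, and note that $|u|\leq5n$ on $U$. We now verify the assumptions of this lemma for $r_i(u):=f_{\theta(u)}(x_i)-y_i$.

The vectors $u(\sigma)$ vanish outside the memory neurons. For $u\in U$ we hence have $\inorm{z(h_u(x))-z(h_0(x))}\leq\bd L\rho_0\leq\vartheta s$. If $x$ is safe, this shows that
\begin{equation}\label{eq:plateau}
\Phi_N(h)=F_{C(x)}(\mu(h))\qquad\text{for all $h$ in a neighborhood of }h_u(x).
\end{equation}
For $\sigma'\in\R^n$, let $\mu(\sigma',x)\in\R^\cC$ have the entries $\sigma_i'\ip{\bar x_i}{\bar x}/|\bar x_i|^2$ at the positions $C_i$, and zeros elsewhere. If $|u-u(\sigma)|\leq\rho_0$ and $\inorm{\sigma-\sigma'}\leq\rho/(4\bd)$, then \eqref{eq:positive} gives
\begin{equation}\label{eq:memory}
\inorm{\mu_u(x)-\mu(\sigma',x)}\leq\frac\rho{4\bd}+\bd\rho_0+\frac\rho4<\rho\,.
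\end{equation}
For every $u\in U$ this applies with some $\sigma'\in[0,3]^n$. The vector $\mu(\sigma',x_i)$ then has the entry $\sigma_i'$ at $C_i$ and at most $n-1$ further non-zero entries, so it belongs to $T_{C_i}$. By \eqref{eq:write}, \eqref{eq:plateau}, and \eqref{eq:memory} we conclude that
\[
\Phi_N(h)=\mu(h)_{C_i}-2\qquad\text{for all $h$ in a neighborhood of }h_u(x_i).
\]
For $u=0$, property (a) now gives $|r_i(0)+\sigma_i^*|\leq\kappa$. Furthermore, $L\nabla\Phi_N(h_u(x_i))$ is the unit vector of the memory neuron $C_i$. A gradient of $r_i$ with respect to $u_{\rm in}$ equals $Lg\bar x_i^\top$ on the live rows, for some $g\in\partial\Psi_u(h_u(x_i))$, and vanishes on the other rows. By (a) and (b), every gradient $G$ of $r_i$ at a point of $U$ therefore satisfies
\[
|G-\psi_i|\leq L\kappa'|\bar x_i|+\kappa/2\leq\kappa\,.
\]
To obtain the second part of \eqref{eq:almostlinear}, we restrict the network to a segment in the convex set $U$. There, all pre-activations are continuous and piecewise polynomial. Apart from finitely many points, each of them is thus either non-zero or locally constant, so the chain rule returns the true derivative along the segment. Integrating it gives \eqref{eq:almostlinear}.

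Lemma \ref{lem:train} now shows that every $\eta$-run converges to some $\theta(u_\infty)$ with $|u_\infty-u(\sigma^*)|\leq\rho_0$, and that $f_\infty$ interpolates $D$. The bounds \eqref{eq:speed} and \eqref{eq:curve} follow from \eqref{eq:constantstep}, because $\rho_0+\rho/(4\bd)\leq\e$.

\smallskip\noindent{\bf Step 6: Prediction.}
By (a) we have $|f_\infty|\leq3+\kappa'\leq4$ on $X$. Let $x_0\in X\setminus D_X^{+\e}$ be safe. Then $\bx\in\cK$, and \eqref{eq:distinct} gives $C(x_0)\notin S:=\{C_1,\dots,C_n\}$. We apply \eqref{eq:memory} to $u_\infty$, $\sigma:=\sigma^*$, and $\sigma_i':=y_i+2$. The vector $\mu(\sigma',x_0)$ has the non-zero entries $t_i:=(y_i+2)q_i(\bx)\in I$, so it belongs to $E_S$. Moreover, $\tilde A(\bx,t)=A_D(x_0)$. Combining (a), \eqref{eq:plateau}, \eqref{eq:read}, and \eqref{eq:decode} we obtain
\[
|f_\infty(x_0)-A_D(x_0)|\leq\kappa'+2\delta\leq3\delta\,.
\]
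At points that are not safe, the difference is at most $5$. The integral in \eqref{eq:attain} is therefore bounded by $9\delta^2+25\sqrt\delta\leq\e$.
\end{proofof}

\subsection{Networks with One Hidden Layer}

\begin{proofof}{Proposition \ref{prop:shallow}}
Let $f(x)=\gamma+\sum_ja_j\relu{\ip{w_j}{\bar x}}$ with $w_j\in\R^{\bd}$. With $t:=\eta_{k,1}(y_1-f(x_1))$ and slopes $s_j\in[0,1]$, one step adds $ta_js_j\bar x_1$ to $w_j$, adds $t\relu{\ip{w_j}{\bar x_1}}$ to $a_j$, and adds $t$ to $\gamma$. Applying these three increments one after the other and using \eqref{eq:positive}, we see that no value $f(x)$, $x\in X$, decreases if $t\geq0$, and none increases if $t\leq0$.

Suppose that the rule is attainable, and fix $x\neq x_1$. Then there are a starting point $f_0$ and an $\eta>0$ such that all $\eta$-runs converge, with $f_\infty(x)\geq1/2$ for $y_1=-1$ and $f_\infty(x)\leq-1/2$ for $y_1=1$. Call a run \emph{cautious} if it uses the step size $\eta$, except that a step is shortened when the residual reaches zero for the first time. Its residual never changes sign.

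If $f_0(x_1)\in[-1,1]$, cautious runs for the two labels give $1/2\leq f_0(x)\leq-1/2$, which is impossible. If $f_0(x_1)<-1$, a cautious run for $y_1=-1$ satisfies $f_{\theta_k}(x)>0$ for some $k$. Its first $k$ steps are also steps for $y_1=1$, with smaller step sizes. Continuing cautiously for $y_1=1$ gives $f_\infty(x)>0$, a contradiction. The case $f_0(x_1)>1$ is symmetric.
\end{proofof}

\section{Proofs of the learning properties}\label{app:learning}

Both proofs use the following consequence of Theorem \ref{thm:main}. Let $A$ be $\nu$-symmetric, let $P$ satisfy Assumption \ref{ass:phi}, and take the initialization for accuracy $\e$ together with $Q:=P_X$. The event in Step 5 is jointly measurable in the data and the initialization. Moreover, $D$ fails to be $\e$-separated with probability at most $n^2\varphi(\e)$, and $P_X(D_X^{+\e})\leq n\varphi(\e)$. With probability at least $1-\e-n^2\varphi(\e)$, all $\eta$-runs therefore converge to interpolating networks with
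\begin{equation}\label{eq:transfer}
\lnorm{f_\infty-A_D}^2\leq\e+25n\varphi(\e)\,.
\end{equation}

\medskip
\begin{proofof}{Theorem \ref{thm:rates}}
Let $A$ be the rule of Example \ref{ex:window} with $s:=n^{-1/(2\alpha+d)}$, and write $f:=f_{P,T}$. We choose $\e<1/n$ with $n^3\varphi(\e)\leq1$. By \eqref{eq:transfer} we can then take $Z_n:=2\lnorm{A_D-f}^2+52/n$.

It remains to bound the risk of $A$, which is done in the standard way, see \cite[Chapter 5]{GKKW02}. We write $A_D(x)=\sum_iW_i(x)T(y_i)$. Let $N(x)$ be the number of inputs in $B(x,s)$ and $p(x):=P_X(B(x,s))$. Then $\sum_iW_i(x)\leq1$, with equality if $N(x)\geq1$. In addition, $W_i(x)\leq2/(1+N(x))$, and $W_i(x)=0$ unless $x_i\in B(x,2s)$. The expectation of $1/(1+N(x))$ is at most $1/(np(x))$, even conditionally on one of the samples. Covering by sets of diameter less than $s$ further yields
\[
\int_X\frac{dP_X}p\leq c\,s^{-d}\qquad\text{and}\qquad\int_{B(x',2s)}\frac{dP_X}p\leq c\,,\qquad x'\in X,
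\]
where $c$ depends only on $d$. For an $\alpha$-H\"older continuous $g:X\to Y$ we decompose
\[
A_D-f=\sum_iW_i\cdot\bigl(T(y_i)-f(x_i)\bigr)+\sum_iW_i\cdot(f-g)(x_i)+\Bigl(\sum_iW_i\,g(x_i)-g\Bigr)+(g-f)\,.
\]
The summands of the first term are centered and independent given the inputs, so its expected squared norm is at most $2c/(ns^d)$. By Jensen's inequality and Fubini's theorem, that of the second term is at most $2c\lnorm{f-g}^2$. Distinguishing the cases $N(x)\geq1$ and $N(x)=0$ gives the bound $|g|_\alpha^2(2s)^{2\alpha}+c/(ns^d)$ for the third term. Altogether, there is a $c'$ depending only on $d$ with
\[
\E\lnorm{A_D-f}^2\leq c'\Bigl(\lnorm{f-g}^2+|g|_\alpha^2\,s^{2\alpha}+\frac1{ns^d}\Bigr).
\]
Since $f$ can be approximated in $L_2(P_X)$ by $Y$-valued Lipschitz functions, we obtain $\E Z_n\to0$. The choice $g=f$ gives the rate.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:any}}
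For each of the $2^n$ label vectors in $\{-1,1\}^n$ we approximate $\bx\mapsto g_D(x_0)$ by a continuous $Y$-valued function, in $L_2$ with respect to the Lebesgue measure on $X^{n+1}$. Since the density of $\bx$ is bounded by $K^{n+1}$, this yields an estimator $\tilde g$ with $\mathcal E(\tilde g,P^\pi)\leq\mathcal E(g,P^\pi)+\e/2$ for all admissible $P$ and all $\pi$.

Given $D$, let $D'$ be obtained by replacing each label $y_i$ independently by a random sign with mean $y_i$, reordering the samples uniformly at random, and applying one uniformly distributed coordinate permutation $\pi$ to all inputs. Let $A_D(x)$ be the expectation of $\tilde g_{D'}(\pi x)$ over these choices. Then $A$ is continuous, and it is $\nu$-symmetric by Lemma \ref{lem:sym}. Conditionally on $\pi$ we have $D'\sim(P^\pi)^n$, so Jensen's inequality gives $\mathcal E(A,P)\leq\max_\pi\mathcal E(\tilde g,P^\pi)$.

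Finally, Assumption \ref{ass:phi} holds with $\varphi(t)=K(2t)^d$. Applying \eqref{eq:transfer} with a sufficiently small accuracy gives $\lnorm{f_\infty-A_D}\leq\e/14$ with probability at least $1-\e$. Since $|f_\infty-f_P^*|\leq5$ and $|A_D-f_P^*|\leq2$, the assertion follows with $Z:=\lnorm{A_D-f_P^*}^2+\e/2$.
\end{proofof}

\end{document}
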